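\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\hb}{\pmb{\hbar}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\eps}[1]{\varepsilon_{\mathrm{#1}}}
\newcommand{\Pn}{P_{\mathrm{noise}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Robust Minimax Boosting via Label Flipping:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust minimax boosting (RMBoost) seeks the classification rule with the smallest worst-case error probability over a set of distributions. Mazuelas and \'Alvarez showed that this rule and its worst-case error are given by a linear optimization problem. However, their proof needs Fenchel duality over signed measures, a constraint qualification, and an explicit minimization over all classification rules. This paper proves the same theorem, under the same hypotheses, without these three steps. If labels are flipped with probability $r\leq 1/2$, every rule errs with probability at least $r$. Hence, either the uncertainty set contains a flipped distribution and the minimax risk is at least $r$, or a separating hyperplane gives a feasible parameter with value at most $r$. In addition, we derive the guarantees of RMBoost relative to the noiseless and Bayes rules from a single inequality.
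\end{abstract}

\section{Introduction}

Boosting builds an accurate classifier as a linear combination of simple base-rules \cite{FreSch:97}. The coefficients are usually fitted by minimizing the average of a convex potential, an approach that can fail with even a small amount of label noise \cite{LonSer:10}. Mazuelas and \'Alvarez \cite{MazAlv:25} proposed RMBoost, which instead minimizes the worst-case error probability over the distributions under which each base-rule performs about as it does on the training samples.

Both players in this minimax problem choose from sets that are infinite-dimensional in general. The method rests on Theorem~1 of \cite{MazAlv:25}, which reduces the problem to a linear optimization with one coefficient per base-rule. Its proof adapts machinery designed for general features and any number of classes \cite{MazRomGru:23}. In particular, it determines the worst-case error of every rule before finding the best one, although a lower bound common to all rules would suffice.

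This paper obtains such a common lower bound from randomly flipped labels. Specifically, we make three contributions.
\begin{itemize}
\item We give a short and self-contained proof of \cite[Theorem~1]{MazAlv:25}. Its only tool is the separation of two convex sets in Euclidean space, which we also prove.
\item The same argument identifies the minimax risk with the supremum of the rates of uniform and symmetric label noise that are compatible with the uncertainty set.
\item We obtain the three bounds in \cite[Theorems~2 and~3]{MazAlv:25} from one inequality.
\end{itemize}

\emph{Notations:} We keep the symbols of \cite{MazAlv:25} where possible. Vectors are written in bold and sets in calligraphic type; $\|\cdot\|_s$ is the $s$-norm; $(z)_+=\max(z,0)$; and $\E_\p$ and $\mathrm{Var}_\p$ are the mean and variance when $(x,y)$ has distribution $\p$.

\section{Preliminaries}

We begin with the minimax problem of \cite{MazAlv:25}, and then review the existing proofs and the origin of the ideas used here.

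\subsection{Problem formulation}

Let $\set{X}\subset\mathbb{R}^d$ be a Borel set of instances, $\set{Y}=\{-1,+1\}$, and $\Delta(\set{X}\times\set{Y})$ the set of Borel probability distributions on $\set{X}\times\set{Y}$. A classification rule $\h$ assigns label $y$ to instance $x$ with a probability $\h(y|x)$ that is measurable in $x$. The set of all rules is $\mathrm{T}(\set{X},\set{Y})$, and the error probability of $\h$ under $\p$ is
\[
\ell(\h,\p)=\E_\p\{1-\h(y|x)\}.
\]

The $T$ base-rules are the components of a measurable map $\hb:\set{X}\to[-1,1]^T$. Training samples $(x_1,y_1),\ldots,(x_n,y_n)$ and a parameter $\lambda>0$ determine
\[
\btau=\frac1n\sum_{i=1}^n y_i\hb(x_i),\qquad
\set{U}=\big\{\p\in\Delta(\set{X}\times\set{Y}):\ \|\E_\p\{y\hb(x)\}-\btau\|_\infty\leq\lambda\big\}.
\]
The uncertainty set $\set{U}$ contains the empirical distribution of the samples. RMBoost addresses the problem
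\begin{equation}\label{minimax}
\overline{R}=\inf_{\h\in\mathrm{T}(\set{X},\set{Y})}\ \sup_{\p\in\set{U}}\ \ell(\h,\p)
\end{equation}
whose value is called the minimax risk. This problem is written with $\min$ and $\max$ in \cite{MazAlv:25}. The inner supremum need not be attained for an arbitrary rule, but it is attained for the optimal rule found below (Appendix~\ref{app-attain}).

\subsection{Related work}

The proof in \cite[Appendices~A and~C]{MazAlv:25} has three stages. First, the inner problem in \eqref{minimax} is dualized for each fixed rule. This stage computes two Fenchel conjugates, one of them over signed measures, and verifies an interior-point condition in $\mathbb{R}^{2T+1}$. Second, the dual objective is minimized over all rules. Third, a rescaling argument shows that the minimizers of the resulting unconstrained problem have bounded margins.

The first two stages come from the theory of minimax risk classifiers, which covers more general problems than \eqref{minimax}. That theory uses the minimax theorem and Lagrange duality for finite $\set{X}$ \cite{MazZanPer:20}, and Fenchel duality for Borel $\set{X}$ \cite{MazRomGru:23}. Balsubramani and Freund \cite{BalFre:15} solve a related game on a fixed finite set of test instances, again by the minimax theorem and Lagrange duality. Their optimal adversary labels some instances by fair coin tosses, and their ``zero box region'' is defined by margin constraints like those below.

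The ingredients of our argument are classical. Bounding a minimax risk by means of an unfavorable distribution is standard in decision theory, and underlies generalized maximum entropy \cite{GruDaw:04,FarTse:16}. The effect of random flips on error probabilities is the basic identity of the noise model of Angluin and Laird \cite{AngLai:88}. Separation in the space of moments is the usual geometric approach to moment problems \cite{Isi:62,Kem:68}, and our separation step is a variant of the Riesz--Helly criterion for the existence of a signed measure with given moments and bounded total variation \cite{Rie:11,Hel:12}. The normalization of the parameter at the end of our proof is also used in the third stage above. What we add is the observation that flipped distributions alone determine the value of \eqref{minimax}, so that the inner problem never has to be dualized. We are not aware of an earlier proof along these lines.

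\section{Minimax boosting via label flipping}\label{sec-main}

The optimization problem associated with \eqref{minimax} in \cite{MazAlv:25} is
\begin{equation}\label{lp}
\begin{aligned}
\min_{\bmu\in\mathbb{R}^T}\quad & F(\bmu):=\frac12-\btau^\top\bmu+\lambda\|\bmu\|_1\\
\text{s.t.}\quad & M(\bmu):=\sup_{x\in\set{X}}|\hb(x)^\top\bmu|\leq\frac12 .
\end{aligned}
\end{equation}
Each feasible $\bmu$ defines the classification rule
\begin{equation}\label{rule}
\h_{\bmu}(y|x)=\frac12+y\hb(x)^\top\bmu .
\end{equation}

For a distribution $\q$ and $r\in[0,1/2]$, let $\q^r$ be the distribution obtained by drawing $(x,y)$ from $\q$ and independently replacing $y$ by $-y$ with probability $r$. A flip changes the sign of $y\hb(x)$ and exchanges correct and incorrect predictions. Therefore, for every rule $\h$,
\begin{align}
\E_{\q^r}\{y\hb(x)\}&=(1-2r)\,\E_\q\{y\hb(x)\},\label{flip-moment}\\
\ell(\h,\q^r)&=r+(1-2r)\,\ell(\h,\q)\ \geq\ r.\label{flip-error}
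\end{align}
We measure how much of this noise is compatible with the uncertainty set by
\[
\overline{r}=\sup\big\{r\in[0,1/2]:\ \q^r\in\set{U}\text{ for some }\q\in\Delta(\set{X}\times\set{Y})\big\}.
\]
The value $r=0$ always qualifies because $\set{U}$ is not empty. The following is Theorem~1 of \cite{MazAlv:25}, with the equality for $\overline{r}$ added.

\begin{theorem}\label{th-main}
For any solution $\bmu^*$ of \eqref{lp}, the rule $\h_{\bmu^*}$ attains the infimum in \eqref{minimax}, and
\[
\overline{R}=F(\bmu^*)=\overline{r}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app-main}.
\end{proof}

The theorem has a simple geometric meaning. The vectors $\E_\q\{y\hb(x)\}$ form a symmetric convex set, and $\set{U}$ corresponds to a cube centered at $\btau$. By \eqref{flip-moment}, label noise shrinks the convex set toward the origin. As long as the shrunken set meets the cube, \eqref{flip-error} gives $\overline{R}\geq r$. Once the two are disjoint, the normal to a separating hyperplane can be scaled to a feasible $\bmu$ with $F(\bmu)\leq r$.

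This picture also explains why the stages in \cite{MazAlv:25} can be omitted. The bound \eqref{flip-error} holds for all rules at once, so there is no minimization over rules and no appeal to a minimax theorem. The sets being separated lie in $\mathbb{R}^T$ and do not involve the loss, so no conjugates or spaces of signed measures appear. Finally, non-strict separation suffices, so we need no closedness or interior-point condition, and no compactness of $\set{X}$ or continuity of $\hb$.

\section{Generalization and robustness guarantees}\label{sec-guarantees}

The factor $1-2r$ in \eqref{flip-moment} also unifies the guarantees in \cite[Section~4]{MazAlv:25}. Let $\p^*$ be the underlying distribution and $R(\h)=\ell(\h,\p^*)$. The training distribution $\p^{\mathrm{tr}}$ results from drawing $(x,y)$ from $\p^*$ and flipping the label with an arbitrary measurable probability $\rho_y(x)$. Let $\Pn=\E_{\p^*}\{\rho_y(x)\}$, and let $\eps{est}$ satisfy
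\[
\|\btau-\E_{\p^{\mathrm{tr}}}\{y\hb(x)\}\|_\infty\leq\eps{est}.
\]
For an infeasible $\bmu$, the rule $\h_{\bmu}$ is defined by clipping \eqref{rule} to $[0,1]$. As in \cite{MazAlv:25}, $\bmu\in\mathbb{R}^T$ is an $\eps{opt}$-solution of \eqref{lp} when
\begin{equation}\label{eps-opt}
F(\bmu)-\overline{R}+V(\bmu)\leq\eps{opt},\qquad\text{where }
V(\bmu)=\E_{\p^*}\big\{\big(|\hb(x)^\top\bmu|-1/2\big)_+\big\}.
\end{equation}
The next inequality compares such a solution with any feasible parameter.

\begin{theorem}\label{th-compare}
Let $\bmu$ be an $\eps{opt}$-solution of \eqref{lp}. For every feasible $\bnu$ and every $r\in[0,1/2)$,
\begin{equation}\label{compare}
R(\h_{\bmu})\leq R(\h_{\bnu})+\frac{\eps{opt}+\big(\eps{est}+2\E_{\p^*}|\rho_y(x)-r|+\lambda\big)\|\bmu-\bnu\|_1}{1-2r}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app-compare}.
\end{proof}

Thus, a constant noise rate $r$ costs only a factor $1/(1-2r)$, and the remaining noise enters through its mean deviation from $r$. The proof merges three separate computations in \cite[Appendices~D and~E]{MazAlv:25}. Particular choices of $\bnu$ and $r$ give Theorems~2 and~3 of that paper, which we state together.

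\begin{theorem}\label{th-cases}
Let $\bmu$ be an $\eps{opt}$-solution of \eqref{lp}, and let $\bmu_{\mathrm{o}}$ solve \eqref{lp} with $\btau$ replaced by $\E_{\p^*}\{y\hb(x)\}$. Then,
\begin{equation}\label{case1}
R(\h_{\bmu})\leq R(\h_{\bmu_{\mathrm{o}}})+\eps{opt}+(\eps{est}+2\Pn+\lambda)\|\bmu-\bmu_{\mathrm{o}}\|_1
\end{equation}
and, whenever $\Pn<1/2$,
\begin{equation}\label{case2}
R(\h_{\bmu})\leq R(\h_{\bmu_{\mathrm{o}}})+\frac{\eps{opt}+\big(\eps{est}+2\sqrt{\mathrm{Var}_{\p^*}\{\rho_y(x)\}}+\lambda\big)\|\bmu-\bmu_{\mathrm{o}}\|_1}{1-2\Pn}.
\end{equation}
Moreover, if $\h_{\mathrm{Bayes}}:\set{X}\to\set{Y}$ is the Bayes rule and $\sup_x|\h_{\mathrm{Bayes}}(x)-2\hb(x)^\top\bmu_{\mathrm{B}}|\leq\eps{approx}$, then
\begin{equation}\label{case3}
R(\h_{\bmu})\leq R(\h_{\mathrm{Bayes}})+\eps{opt}+\eps{approx}+(\eps{est}+2\Pn+\lambda)\big(\|\bmu-\bmu_{\mathrm{B}}\|_1+\|\bmu_{\mathrm{B}}\|_1\big).
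\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app-cases}.
\end{proof}

\section{Conclusion}

The equivalence between RMBoost and its linear optimization problem follows from the effect of random label flips and one separating hyperplane. The argument holds in the full generality of \cite[Theorem~1]{MazAlv:25} and shows that the minimax risk is itself a noise rate. In addition, comparing general label noise with a constant rate yields the noiseless and Bayes guarantees through one calculation.

\paragraph{Limitations:} The proof uses that there are two labels and that the constrained quantities $y\hb(x)$ change sign with the label. It therefore does not replace the multiclass results in \cite{MazZanPer:20,MazRomGru:23}. It also gives no formula for the worst-case error of an arbitrary rule, which the duality lemma in \cite{MazAlv:25} does. We do not revisit the column generation algorithm of that paper.

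\begin{thebibliography}{99}

\bibitem{FreSch:97}
Yoav Freund and Robert~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{LonSer:10}
Philip~M. Long and Rocco~A. Servedio.
Random classification noise defeats all convex potential boosters.
\emph{Machine Learning}, 78:287--304, 2010.

\bibitem{MazAlv:25}
Santiago Mazuelas and Ver\'onica \'Alvarez.
Robust minimax boosting with performance guarantees.
In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2510.13445.

\bibitem{MazRomGru:23}
Santiago Mazuelas, Mauricio Romero, and Peter Gr\"unwald.
Minimax risk classifiers with 0-1 loss.
\emph{Journal of Machine Learning Research}, 24(208):1--48, 2023.

\bibitem{MazZanPer:20}
Santiago Mazuelas, Andrea Zanoni, and Aritz P\'erez.
Minimax classification with 0-1 loss and performance guarantees.
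In \emph{Advances in Neural Information Processing Systems}, volume~33, pages 302--312, 2020.

\bibitem{BalFre:15}
Akshay Balsubramani and Yoav Freund.
Optimally combining classifiers using unlabeled data.
In \emph{Proceedings of the 28th Conference on Learning Theory}, pages 211--225, 2015.

\bibitem{GruDaw:04}
Peter~D. Gr\"unwald and A.~Philip Dawid.
Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory.
\emph{The Annals of Statistics}, 32(4):1367--1433, 2004.

\bibitem{FarTse:16}
Farzan Farnia and David Tse.
A minimax approach to supervised learning.
In \emph{Advances in Neural Information Processing Systems}, volume~29, 2016.

\bibitem{AngLai:88}
Dana Angluin and Philip Laird.
Learning from noisy examples.
\emph{Machine Learning}, 2(4):343--370, 1988.

\bibitem{Isi:62}
Keiiti Isii.
On sharpness of Tchebycheff-type inequalities.
\emph{Annals of the Institute of Statistical Mathematics}, 14:185--197, 1962.

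\bibitem{Kem:68}
J.~H.~B. Kemperman.
The general moment problem, a geometric approach.
\emph{The Annals of Mathematical Statistics}, 39(1):93--122, 1968.

\bibitem{Rie:11}
Fr\'ed\'eric Riesz.
Sur certains syst\`emes singuliers d'\'equations int\'egrales.
\emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 28:33--62, 1911.

\bibitem{Hel:12}
Eduard Helly.
\"Uber lineare Funktionaloperationen.
\emph{Sitzungsberichte der Akademie der Wissenschaften in Wien}, 121:265--297, 1912.

\bibitem{Roc:70}
R.~Tyrrell Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\end{thebibliography}

\appendix
\section*{Appendices}

\section{Separation lemma}

We use the separating hyperplane theorem in its most basic form (see e.g., \cite[Section~11]{Roc:70}). A standard proof is included for completeness.

\begin{lemma}\label{lem-sep}
If $\set{A},\set{B}\subset\mathbb{R}^T$ are nonempty, convex, and disjoint, there exists $\bmu\neq\V{0}$ such that $\V{a}^\top\bmu\leq\V{b}^\top\bmu$ for all $\V{a}\in\set{A}$ and $\V{b}\in\set{B}$.
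\end{lemma}
\begin{proof}
The convex set $\set{C}=\set{B}-\set{A}$ does not contain $\V{0}$. Given finitely many $\V{z}_j\in\set{C}$, let $\V{v}\neq\V{0}$ be the point of their convex hull nearest to $\V{0}$. The derivative of $\|\V{v}+t(\V{z}_j-\V{v})\|_2^2$ at $t=0$ is nonnegative, so $\V{z}_j^\top\V{v}\geq\|\V{v}\|_2^2>0$ for all $j$. Hence, any finitely many of the compact sets $\{\bmu:\|\bmu\|_2=1,\ \V{z}^\top\bmu\geq0\}$, $\V{z}\in\set{C}$, have a common point, and therefore all of them do.
\end{proof}

\section{Proof of Theorem~\ref{th-main}}\label{app-main}

For every $\p\in\set{U}$, H\"older's inequality gives
\[
\ell(\h_{\bmu^*},\p)=\frac12-\E_\p\{y\hb(x)\}^\top\bmu^*\leq\frac12-\btau^\top\bmu^*+\lambda\|\bmu^*\|_1=F(\bmu^*).
\]
In addition, $\q^r\in\set{U}$ implies $\overline{R}\geq r$ by \eqref{flip-error}. Therefore,
\[
0\ \leq\ \overline{r}\ \leq\ \overline{R}\ \leq\ \sup_{\p\in\set{U}}\ell(\h_{\bmu^*},\p)\ \leq\ F(\bmu^*)\ \leq\ F(\V{0})=\frac12,
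\]
and all the claims follow once we show that $F(\bmu^*)\leq\overline{r}$.

Suppose instead that $\overline{r}<r<F(\bmu^*)$ for some $r$. Then no $\q^r$ belongs to $\set{U}$, so by \eqref{flip-moment} the convex sets
\[
\set{A}=\big\{(1-2r)\E_\q\{y\hb(x)\}:\ \q\in\Delta(\set{X}\times\set{Y})\big\},\qquad
\set{B}=\big\{\V{b}:\ \|\V{b}-\btau\|_\infty\leq\lambda\big\}
\]
are disjoint. Let $\bmu\neq\V{0}$ be given by Lemma~\ref{lem-sep}. The set $\set{A}$ contains $\pm(1-2r)\hb(x)$ for every $x$ (take $\q$ to be a point mass), and $\set{B}$ contains $\btau-\lambda\,\mathrm{sign}(\bmu)$, with the sign taken componentwise. Hence,
\begin{equation}\label{key}
(1-2r)M(\bmu)\leq\btau^\top\bmu-\lambda\|\bmu\|_1 .
\end{equation}
We have $M(\bmu)>0$, since otherwise $\btau^\top\bmu=0$ and the right-hand side would be negative. Both sides of \eqref{key} are positively homogeneous in $\bmu$, so we can rescale $\bmu$ to have $M(\bmu)=1/2$. Then $\bmu$ is feasible, and \eqref{key} reads $F(\bmu)\leq r$. Since $r<F(\bmu^*)$, this contradicts the optimality of $\bmu^*$.\qed

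\section{Proof of Theorem~\ref{th-compare}}\label{app-compare}

Let $\btau^*=\E_{\p^*}\{y\hb(x)\}$. Clipping moves the value in \eqref{rule} by $(|\hb(x)^\top\bmu|-1/2)_+$ and has no effect for the feasible $\bnu$, so that
\[
R(\h_{\bmu})-R(\h_{\bnu})\leq V(\bmu)-(\btau^*)^\top(\bmu-\bnu).
\]
Theorem~\ref{th-main} gives $\overline{R}\leq F(\bnu)$, and hence \eqref{eps-opt} implies
\[
(1-2r)V(\bmu)\leq V(\bmu)\leq\eps{opt}+F(\bnu)-F(\bmu)\leq\eps{opt}+\btau^\top(\bmu-\bnu)+\lambda\|\bmu-\bnu\|_1 .
\]
Combining the two displays and using H\"older's inequality, we get
\[
(1-2r)\big(R(\h_{\bmu})-R(\h_{\bnu})\big)\leq\eps{opt}+\big(\|\btau-(1-2r)\btau^*\|_\infty+\lambda\big)\|\bmu-\bnu\|_1 .
\]
Finally, $\E_{\p^{\mathrm{tr}}}\{y\hb(x)\}=\E_{\p^*}\{(1-2\rho_y(x))y\hb(x)\}$, as in \eqref{flip-moment}. Therefore, the vector
\[
\btau-(1-2r)\btau^*=\big(\btau-\E_{\p^{\mathrm{tr}}}\{y\hb(x)\}\big)+2\E_{\p^*}\{(r-\rho_y(x))y\hb(x)\}
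\]
has infinity norm at most $\eps{est}+2\E_{\p^*}|\rho_y(x)-r|$.\qed

\section{Proof of Theorem~\ref{th-cases}}\label{app-cases}

The constraint in \eqref{lp} does not depend on $\btau$, so we can take $\bnu=\bmu_{\mathrm{o}}$ in \eqref{compare}. The choice $r=0$ gives \eqref{case1}. The choice $r=\Pn$ gives \eqref{case2}, because $\E_{\p^*}|\rho_y(x)-\Pn|\leq\sqrt{\mathrm{Var}_{\p^*}\{\rho_y(x)\}}$.

For \eqref{case3}, take $r=0$ and $\bnu=\bmu_{\mathrm{B}}/(1+\eps{approx})$. This vector is feasible because $2M(\bmu_{\mathrm{B}})\leq1+\eps{approx}$, and it satisfies $\|\bmu-\bnu\|_1\leq\|\bmu-\bmu_{\mathrm{B}}\|_1+\|\bmu_{\mathrm{B}}\|_1$. Since $\bmu_{\mathrm{B}}-\bnu=\eps{approx}\bnu$, we have $|\h_{\mathrm{Bayes}}(x)-2\hb(x)^\top\bnu|\leq2\eps{approx}$ for all $x$. Hence,
\[
R(\h_{\bnu})-R(\h_{\mathrm{Bayes}})=\frac12\E_{\p^*}\big\{y\big(\h_{\mathrm{Bayes}}(x)-2\hb(x)^\top\bnu\big)\big\}\leq\eps{approx},
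\]
and \eqref{case3} follows from \eqref{compare}.\qed

\section{Attainment of the extrema}\label{app-attain}

These remarks are not used in the proof of Theorem~\ref{th-main}. On the feasible set of \eqref{lp}, which is closed and contains $\V{0}$, we have $\btau^\top\bmu\leq1/2$ and hence $F(\bmu)\geq\lambda\|\bmu\|_1$. Therefore, a solution $\bmu^*$ always exists. As $F(\V{0})=1/2$, we also get $\overline{R}=F(\bmu^*)>0$.

For an arbitrary rule, the inner maximum in \cite{MazAlv:25} has to be read as a supremum. For instance, if $\set{X}=(0,1)$ and $\lambda\geq2$, then $\set{U}$ contains every distribution, and the errors of the rule $\h(+1|x)=x$ approach $1$ without reaching it.

For $\h_{\bmu^*}$, the supremum is a maximum. The set $\set{K}$ of all vectors $\E_\q\{y\hb(x)\}$ is bounded, so the equality $\overline{r}=\overline{R}$ and a convergent subsequence give a point $\V{z}$ in its closure with $\|(1-2\overline{R})\V{z}-\btau\|_\infty\leq\lambda$. Since $\set{K}$ is convex and symmetric, $\V{0}$ is in its relative interior. A segment from a relative interior point of a convex set to a point of its closure lies in the set, except possibly for the latter endpoint \cite[Theorem~6.1]{Roc:70}. As $0\leq1-2\overline{R}<1$, it follows that $(1-2\overline{R})\V{z}=\E_\p\{y\hb(x)\}$ for some $\p$, which then belongs to $\set{U}$. Feasibility of $\bmu^*$ gives $\V{z}^\top\bmu^*\leq1/2$, so that
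\[
\ell(\h_{\bmu^*},\p)=\frac12-(1-2\overline{R})\V{z}^\top\bmu^*\geq\overline{R}.
\]

\end{document}
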